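\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{On Least Squares and the Curse of Dimensionality\\ in Estimation of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
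\maketitle

\begin{abstract}
We ask how the difficulty of estimating a convex set from $n$ noisy support function measurements in random directions depends on the dimension $d$. Over sets whose support function has $L^2$ norm at most one, we show that the minimax risk is of order $d^{-2}n^{-4/(d+3)}$, with absolute constants, for all $n\ge 2^d$. For smaller $n$ it is $1/\log^2(10+n/d)$, up to a squared iterated logarithm. Any fixed accuracy is therefore attainable with a sample size \emph{linear} in $d$. Least Squares, evaluated at the design points, needs a sample size \emph{exponential} in $d$, whatever the true set. The main step is an $L^2$ version of Bronshtein's entropy theorem with the correct dependence on the dimension.
\end{abstract}

\paragraph{keywords} Support function, metric entropy, minimax risk, Least Squares, high dimension

\section{Introduction and main results}

Suppose that a function $f^*$ from a known class is observed through
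\[
Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $X_i$ have law $\PP$, the $\xi_i$ are $N(0,1)$, and all these variables are independent. An estimator $\hat f$ may be judged by its population loss $\|\hat f-f^*\|_\PP^2$ or by its empirical loss $\|\hat f-f^*\|_{\PP_n}^2$. Here $\|\cdot\|_{\mathbb Q}$ is the $L^2(\mathbb Q)$ norm and $\PP_n$ is the empirical measure of the design. The best achievable risk is governed by the metric entropy of the class \citep{YB99}, and for large classes the Least Squares Estimator (LSE) may fail to achieve it \citep{BM93}.

\citet{KRG20} found this failure in a classical problem. Take $\PP$ to be uniform on the sphere $\Sd$, as we do from now on, and let $f^*$ be the support function $h_K(x)=\max_{v\in K}\ip vx$ of a convex set. They proved that for $d\ge6$ the worst-case risk of the LSE is $n^{-2/(d-1)}$ up to logarithms, while the minimax rate is $n^{-4/(d+3)}$. Analogous results hold in convex regression \citep{KGGS24,Wang26}.

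In these results $d$ is fixed and the constants depend on it. Both rates stay of order one until $n$ is exponential in $d$, which suggests that in high dimension the LSE is only slightly worse than the best method, and that neither is of any use. We ask whether this is so: \emph{is the exponential sample size a property of the problem, or only of Least Squares?} The answer is that it belongs to Least Squares. To see this we need the entropy of support functions as a function of both the scale and the dimension.

Let $\cC$ be the family of nonempty compact convex subsets of $\R^d$, let $B_d$ be the Euclidean unit ball, and put
\[
\cC(1):=\{K\in\cC: K\subseteq B_d\},\qquad \cK:=\{K\in\cC:\|h_K\|_\PP\le1\}\ \supseteq\ \cC(1).
\]
The class $\cC(1)$ is the one used by \citet{KRG20}. It degenerates at a fixed scale as $d$ grows, since by the Poincar\'e inequality each of its support functions is within $(d-1)^{-1/2}$ of a constant. The class $\cK$ does not degenerate. It only bounds the signal-to-noise ratio, and it contains, for example, segments of length $\sqrt d$. For $\cF\subseteq\cC$, let $\cN(\eps,\cF)$ be the smallest size of an $\eps$-net of $\cF$, made of members of $\cF$, for the distance $\|h_K-h_{K'}\|_\PP$.

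\begin{theorem}\label{thm:entropy}
There are absolute constants $c,C>0$ such that the following holds for every $d\ge2$.
\begin{enumerate}
\item[(a)] If $0<\eps\le c/d$, and $\cF$ is either $\cC(1)$ or $\cK$, then
\[
\Big(\frac{c}{d\eps}\Big)^{\frac{d-1}2}\ \le\ \log\cN(\eps,\cF)\ \le\ \Big(\frac{C}{d\eps}\Big)^{\frac{d-1}2}.
\]
\item[(b)] If $c/d\le\eps\le c$, then
\[
c\,d\,\exp\Big(\frac c\eps\Big)\ \le\ \log\cN(\eps,\cK)\ \le\ d\,\exp\Big(\frac C\eps\log\big(2+\min\{1/\eps,\,d\eps\}\big)\Big).
\]
\end{enumerate}
\end{theorem}

Thus the familiar power law sets in only at the scale $1/d$, and at any fixed scale the entropy is linear in $d$. Part (a) is sharp up to the values of $c$ and $C$. In part (b) the two exponents differ by a factor of order at most $\log(1/\eps)$, which we have not been able to remove. The statistical consequences are stated in Section~\ref{sec:app}.

\subsection{The ideas behind the bounds}

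Let $\gamma$ be the standard Gaussian measure on $\R^d$. After dividing the sets by $\sqrt d$, the class $\cK$ consists of the sets $T$ with $\|h_T\|_\gamma\le1$. A support function has kinks, so polynomials approximate it poorly. We replace it by
\begin{equation}\label{eq:U}
U_T:=e^{2u_T},\qquad u_T(z):=\max_{v\in T}\Big\{\ip vz-\frac{|v|^2}2\Big\}.
\end{equation}
This nonlinear map has two properties that hold with constants independent of $d$.

First, $U_T$ is smooth. The Hessian of $u_T$ lies between $0$ and $I$, so its squared Frobenius norm is at most its trace. The mean of the trace is at most the Gaussian width of $T$, which is at most one. It follows that $U_T$ is within $\eps$ of a polynomial of degree $O(1/\eps)$. Second, although it smooths, the map $h_T\mapsto U_T$ \emph{does not shrink $L^2$ distances} between sets containing the origin. The exponential in \eqref{eq:U} is there to pay for the Jacobian in this comparison.

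Counting spherical harmonics now gives part (a). For part (b) there are too many polynomials, about $d^{1/\eps}$ dimensions' worth. We show that the relevant ones are combinations of rank-one Hermite polynomials, with a total weight that does not depend on $d$, and we sample from this combination.

The function $u_T$ is the Moreau envelope of $h_T$, and $\int e^{u_T}d\gamma$ is the Wills functional in the form given by \citet{Vit96}. Describing a convex set through the nearest-point map from a surrounding sphere goes back to \citet{Dud74} and \citet{Bro76}. On the discrete cube, \citet{FV15} used second derivatives to approximate maxima of nonnegative linear functions by polynomials of degree $O(1/\eps)$.

\subsection{Discussion: Bronshtein's theorem, revisited}

\citet{Bro76} proved that the entropy of $\cC(1)$ in the Hausdorff metric is of order $\eps^{-(d-1)/2}$ for fixed $d$, and \citet{Gun16} extended this to $\cK$. Lemma~5 of \citet{KRG20} records the upper bound as $Cd^{5/2}\eps^{-(d-1)/2}$. Theorem~\ref{thm:entropy}(a) shows that in $L^2$ the same number of bits buys an accuracy that is better by a factor of order $d$. In particular, the $L^2$ lower bound $2^{-d}\eps^{-(d-1)/2}$ quoted in that lemma needs a smaller constant when $d$ is large. This has no effect on the rates in that paper, where $d$ is fixed.

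At coarse scales, the Lipschitz property alone gives entropy $d^{O(1/\eps^2)}$, and for general Lipschitz functions this cannot be improved \citep{BK25}. The closest earlier results concern suprema of Gaussian processes. \citet{DNOS24} showed that $h_T$ can be approximated by a maximum of affine functions whose number does not depend on $d$. \citet{Nad26} reduced this number to $\exp(O(1/\eps^2))$, which is optimal when the slopes are taken from $T$. Rounding such an approximation gives entropy $d\exp(O(1/\eps^2))$, so linearity in $d$ is implicit in these works. Theorem~\ref{thm:entropy}(b) lowers the power of $1/\eps$ from two to one and shows that one is correct. We use Nadimpalli's method in Lemma~\ref{lem:soft}, but we do not encode the affine pieces that it produces. They serve only to bound derivatives.

\section{Application: estimating a convex set in high dimension}\label{sec:app}

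We now observe $Y_i=h_{K^*}(X_i)+\xi_i$ for an unknown $K^*\in\cC$. The LSE and the minimax risk over a class $\cF$ are
\[
\hat K_n\in\argmin_{K\in\cC}\sum_{i=1}^n(Y_i-h_K(X_i))^2,\qquad
\cR_n(\cF):=\inf_{\hat h}\sup_{K^*\in\cF}\E\|\hat h-h_{K^*}\|_\PP^2 .
\]
\citet{GKM06} bounded the empirical loss of $\hat K_n$ for evenly spread directions. \citet{Gun12} proved that the minimax rate for fixed $d$ is $n^{-4/(d+3)}$, and attained it by running Least Squares over a smaller family of sets. We use an estimator of the same kind: $\tilde K_n$ minimizes the sum of squares over a minimal $\eps$-net of $\cK$, where $\eps$ depends only on $n$ and $d$. Throughout the paper, $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{absolute} constants.

\begin{theorem}\label{thm:minimax}
Let $d\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] If $n\ge2^d$, then
\[
\cR_n(\cC(1))\asymp\cR_n(\cK)\asymp\frac1{d^2}\,n^{-\frac4{d+3}}.
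\]
\item[(b)] If $n\le2^d$ and $L:=\log(10+n/d)$, then
\[
\frac1{L^2}\ \lesssim\ \cR_n(\cK)\ \lesssim\ \frac{\log^2\big(2+\min\{L,\,d/L\}\big)}{L^2}.
\]
\end{enumerate}
The upper bounds hold for $\tilde K_n$, uniformly over $K^*\in\cK$, in both the population and the empirical loss.
\end{theorem}

The minimizer $\hat K_n$ is not unique, but its support function is determined at the design points. We therefore evaluate it in the empirical loss.

\begin{theorem}\label{thm:lse}
For every $d\ge2$, every $n\ge1$ and every $K^*\in\cC$,
\[
\E\|h_{\hat K_n}-h_{K^*}\|_{\PP_n}^2\ \ge\ \frac1{32\pi}\,n^{-\frac4{d-1}}.
\]
\end{theorem}

Theorem~\ref{thm:lse} has a short proof. It is an explicit instance of the principle of \citet{KR21} that the squared Gaussian complexity bounds the error of Least Squares from below at every regression function.

Together, the theorems answer our question. To have empirical risk at most $\eps^2$ at even one set, the LSE needs
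\[
n\ge(11\eps)^{-(d-1)/2},
\]
whereas $n=d\exp(C\eps^{-1}\log(2/\eps))$ suffices for $\tilde K_n$ on all of $\cK$. The gap persists at exponential sample sizes. For $2^d\le n\le2^{d^2}$ we have $n^{-4/(d-1)}\asymp n^{-4/(d+3)}$, so at \emph{every} $K^*\in\cK$ the empirical risk of the LSE is at least $cd^2$ times that of $\tilde K_n$. By comparison, the sub-optimality in \citet{KRG20} is exhibited at particular polytopes that depend on $n$. We make no claim that $\tilde K_n$ can be computed efficiently.

\begin{remark}\normalfont
By Lemma~\ref{lem:cap} below, the convex hull $P$ of any $n$ points of $B_d$ satisfies $h_P\le(1-n^{-2/(d-1)})^{1/2}$ on at least half of the sphere. Hence $\|h_P-h_{B_d}\|_\PP^2\ge n^{-4/(d-1)}/8$. This has two consequences.

First, Theorem~\ref{thm:minimax} needs random directions. For a fixed design, $B_d$ and $\conv\{X_1,\dots,X_n\}$ produce the same data, as in the argument of \citet{Ele86}. So every estimator has population risk at least $n^{-4/(d-1)}/32$ at one of them.

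Second, Least Squares restricted to $\cC(1)$ always has a minimizer with at most $n$ vertices, and at $K^*=B_d$ this minimizer has population loss at least $n^{-4/(d-1)}/8$. We do not determine the population loss of other minimizers.
\end{remark}

\section{Proofs}

\paragraph{Notation}
The letters $c,C$ denote positive absolute constants, which may differ between occurrences. We write $Z$ for a vector with law $\gamma$, $|\cdot|$ for the Euclidean norm or the size of a finite set, and $\|\cdot\|_F$ for the Frobenius norm. The projection of $L^2(\gamma)$ onto polynomials of degree at most $k$ is $\Pi_k$. The measure of the cap $\{x\in\Sd:x_1>a\}$ is $p(a)$. A family is \emph{$\eps$-separated} if its pairwise distances exceed $\eps$. A maximal $\eps$-separated family is an $\eps$-net, and a ball of radius $\eps/2$ contains at most one member of an $\eps$-separated family. The standard facts that we use are listed in the Appendix.

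By homogeneity, $\|h_K-h_{K'}\|_\gamma^2=d\,\|h_K-h_{K'}\|_\PP^2$. So $K\mapsto K/\sqrt d$ is an isometry from $\cK$ onto
\[
\cT:=\{T\in\cC:\|h_T\|_\gamma\le1\},
\]
equipped with the distance $\|h_T-h_S\|_\gamma$. If $v\in T\in\cT$, then $1\ge\E\ip vZ_+^2=|v|^2/2$. Thus $T\subseteq\sqrt2B_d$, the function $h_T$ is $\sqrt2$-Lipschitz, and Gaussian concentration gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda h_T(Z)}\le e^{\lambda+\lambda^2}\qquad(\lambda\ge0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:entropy}: upper bounds}

We prove that every $\eps$-separated family $\mathcal S\subseteq\cT$ satisfies
\begin{align}
\log|\mathcal S|&\le\big(C/(d\eps)\big)^{(d-1)/2}&&(0<\eps\le1/d),\label{eq:up1}\\
\log|\mathcal S|&\le d\exp\big(C\eps^{-1}\log(2+d\eps)\big)&&(0<\eps\le1),\label{eq:up2}\\
\log|\mathcal S|&\le d\exp\big(C\eps^{-1}\log(2+1/\eps)\big)&&(0<\eps\le1).\label{eq:up3}
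\end{align}
The same bounds then hold for $\log\cN(\eps,\cF)$ for every $\cF\subseteq\cK$. We may assume that $\mathcal S$ is finite.

It suffices to treat $\cT_0:=\{T\in\cT:0\in T\}$. Indeed, if $v\in T\in\cT$, then $h_T=3h_{T_0}+\ip v\cdot$ with $T_0=(T-v)/3\in\cT_0$. Discretizing $v\in\sqrt2B_d$ adds $d\log(C/\eps)$ to the entropy, and each of the three bounds absorbs this term.

For $T\in\cT_0$, define $u_T$ and $U_T$ by \eqref{eq:U}, and let $\pi_T$ be the nearest-point map onto $T$. The maximum in \eqref{eq:U} is attained at $\pi_T(z)$, and
\begin{equation}\label{eq:basic}
2u_T(z)=|z|^2-|z-\pi_T(z)|^2,\qquad \nabla u_T=\pi_T,\qquad 0\le u_T(z)\le\ip z{\pi_T(z)}\le h_T(z).
\end{equation}
Both $\pi_T$ and $z\mapsto z-\pi_T(z)$ are $1$-Lipschitz. Since $u_T$ is convex, $0\preceq\nabla^2u_T\preceq I$ almost everywhere. For $r>0$ and $\theta\in\Sd$ we write $U_T^r(\theta):=U_T(r\theta)$. The proof rests on three lemmas.

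\begin{lemma}[Distances do not shrink]\label{lem:expand}
For $S,T\in\cT_0$ and $r\ge\sqrt d+2$,
\[
\|h_T-h_S\|_\gamma\le\|U^r_T-U^r_S\|_\PP .
\]
\end{lemma}

\begin{proof}
For $|z|=r$, put $s(z):=|z-\pi_T(z)|$ and $\Theta(z):=(z-\pi_T(z))/s(z)$. Note that $s(z)\ge r-\sqrt2\ge r/2$. The map $\Theta:r\Sd\to\Sd$ is onto. Indeed, given $\theta$, take $v\in T$ maximizing $\ip v\theta$. The ray from $v$ in direction $\theta$ meets $r\Sd$ at a point $z$ with $\pi_T(z)=v$. From the inequality $\big|y/|y|-y'/|y'|\big|\le|y-y'|/\sqrt{|y||y'|}$ we get
\[
|\Theta(z)-\Theta(z')|\le\frac{|z-z'|}{\sqrt{s(z)s(z')}}.
\]
So $\Theta$ is Lipschitz, with Jacobian at most $s(z)^{-(d-1)}$. Let $\PP_r$ be the uniform probability on $r\Sd$. By the area formula, for measurable $\phi\ge0$,
\begin{equation}\label{eq:area}
\int\phi\,d\PP\le\int\phi(\Theta(z))\Big(\frac r{s(z)}\Big)^{d-1}d\PP_r(z)\le\int\phi(\Theta(z))\,e^{2u_T(z)}\,d\PP_r(z).
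\end{equation}
For the last step, \eqref{eq:basic} gives $s(z)^2/r^2=1-y$ with $y=2u_T(z)/r^2\in[0,3/4]$. On this interval $-\log(1-y)\le2y$, so $(1-y)^{-(d-1)/2}\le e^{(d-1)y}\le e^{2u_T(z)}$.

Now fix $z$ and write $z=v+s\theta$, with $v=\pi_T(z)$, $s=s(z)$ and $\theta=\Theta(z)$. Since $\theta$ is an outer normal of $T$ at $v$, we have $u_T(z)=s\,h_T(\theta)+|v|^2/2$. For every $w\in S$,
\[
\ip wz-\frac{|w|^2}2=s\ip w\theta+\ip wv-\frac{|w|^2}2\le s\,h_S(\theta)+\frac{|v|^2}2 .
\]
Therefore $s\,(h_T-h_S)(\theta)\le(u_T-u_S)(z)$. We apply \eqref{eq:area} to $\phi=(h_T-h_S)_+^2$ and obtain
\[
\int(h_T-h_S)_+^2\,d\PP\le\frac4{r^2}\int(u_T-u_S)_+^2\,e^{2u_T}d\PP_r\le\frac1{r^2}\int(U_T-U_S)_+^2\,d\PP_r .
\]
The second inequality holds because $(e^{2a}-e^{2b})^2=4e^{2a+2b}\sinh^2(a-b)\ge4e^{2a}(a-b)^2$ for $b\ge0$. Add the same bound with $S$ and $T$ exchanged, and multiply by $d\le r^2$.
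\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $T\in\cT_0$ and $U=U_T$. The functions $U$, $\ip z{\nabla U}$, $\|\nabla^2U\|_F$ and $\Delta U$ have $L^2(\gamma)$ norm at most $C$. Moreover $\|U-\Pi_kU\|_\gamma\le C/k$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
We drop the subscript $T$. We have $\nabla U=2U\pi$, and $\nabla^2U=U(2\nabla^2u+4\pi\pi^{\top})$ almost everywhere. By \eqref{eq:mgf} and \eqref{eq:basic}, the norms of $U$, $|\nabla U|$ and $\ip z{\nabla U}$ are bounded. The eigenvalues of $\nabla^2u$ lie in $[0,1]$, so $\|\nabla^2u\|_F^2\le\Delta u$ and $\|\nabla^2U\|_F^2\le CU^2(\Delta u+1)$. Gaussian integration by parts applies to the vector field $U^2\pi$, which is locally Lipschitz and, with its derivative, grows at most exponentially. It gives
\[
\int U^2\Delta u\,d\gamma=\int U^2\big(\ip z\pi-4|\pi|^2\big)\,d\gamma\le\int e^{4h}h\,d\gamma\le C .
\]
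This bounds the norm of $\|\nabla^2U\|_F$. The claims about $\Delta U$ and $U-\Pi_kU$ follow from \eqref{eq:hermite}.
\end{proof}

The next lemma is a version, for shifted processes, of the sparsification theorem of \citet{Nad26}. The method, an interpolation combined with the inequalities of Sudakov and Brascamp--Lieb, is his. We give the proof because $u_T$ is not a support function.

\begin{lemma}[Approximation by a soft maximum]\label{lem:soft}
Let $T\in\cT_0$, $0<\delta\le1$ and $\beta=C\delta^{-3}$, with $C\ge1$ large enough. There are finitely many $w_j\in T$ and $b_j\in\R$ such that
\[
F(z):=\frac1\beta\log\sum_je^{\beta(\ip{w_j}z+b_j)}\qquad\text{satisfies}\qquad\|u_T-F\|_\gamma\le5\delta .
\]
\end{lemma}

\begin{proof}
Recall that $\lambda^{-1}\log\sum_{j\le N}e^{\lambda y_j}$ is within $\lambda^{-1}\log N$ of $\max_jy_j$. Choose a finite $T'\subseteq T$ so dense that restricting the maximum in \eqref{eq:U} to $T'$ changes $u_T$ by at most $\delta$ in $L^2(\gamma)$. Fix $\lambda>\delta^{-1}\log|T'|$. By Sudakov's inequality, $T$ has a $\delta$-net $W\subseteq T$ with $\log|W|\le C\delta^{-2}$. For $v\in T'$, choose $e_v$ with $|e_v|\le\delta$ and $v+e_v\in W$. For $t\in[0,1]$ and $b\in\R^{T'}$, put
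\[
G_{t,b}(z):=\frac1\lambda\log\sum_{v\in T'}e^{\lambda(\ip{v+te_v}z+b_v)},\qquad
q_v(z):=e^{\lambda(\ip{v+te_v}z+b_v-G_{t,b}(z))}.
\]
Then $\sum_vq_v=1$, and each $q_v$ is log-concave because $G_{t,b}$ is convex. Let $\mu_v$ be the probability measure proportional to $q_v\,d\gamma$, and let $m_v(t,b)$ be its mean. This mean is smooth in $(t,b)$. It is also bounded, since integration by parts gives $m_v=\int\nabla\log q_v\,d\mu_v$, and $|\nabla\log q_v|\le2\sqrt2\lambda$. Hence the system
\[
b_v'(t)=-\ip{e_v}{m_v(t,b(t))},\qquad b_v(0)=-|v|^2/2,
\]
has a solution on $[0,1]$. Along it, $\frac d{dt}G_{t,b(t)}(z)=\sum_vq_v(z)\ip{e_v}{z-m_v}$. By Jensen's inequality and the Brascamp--Lieb inequality,
\[
\Big\|\frac d{dt}G_{t,b(t)}\Big\|_\gamma^2\le\sum_v\Big(\int q_v\,d\gamma\Big)\Var_{\mu_v}\ip{e_v}\cdot\le\delta^2 .
\]
Since $\|u_T-G_{0,b(0)}\|_\gamma\le2\delta$, we get $\|u_T-G_{1,b(1)}\|_\gamma\le3\delta$. The function $G_{1,b(1)}$ is uniformly within $\delta$ of $\max_v\{\ip{v+e_v}z+b_v(1)\}$. Keeping the largest intercept for each slope, this is a maximum of at most $|W|$ affine functions with slopes in $W$. Replacing it by its soft maximum with parameter $\beta$ costs at most $\beta^{-1}\log|W|\le\delta$.
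\end{proof}

We now prove the three bounds. Let $\mathcal S\subseteq\cT_0$ be finite and $\eps$-separated, and let $J:=[\sqrt d+2,\sqrt d+3]$. The probability that $|Z|\in J$ is positive for every $d$, and it has a positive limit by the central limit theorem. So it is at least $c$.

\begin{proof}[Proof of \eqref{eq:up1} and \eqref{eq:up2}]
The function $U=U_T$ has a locally Lipschitz gradient. Hence, for almost every $r$, the spherical Laplacian of $U^r$ is given at almost every $\theta=z/r$ by
\[
\Delta_{\mathbb S}U^r=r^2\Delta U-r^2\,\theta^{\top}(\nabla^2U)\,\theta-(d-1)\ip z{\nabla U}.
\]
Put $E_T(r):=\|U_T^r\|_\PP^2+d^{-2}\|\Delta_{\mathbb S}U_T^r\|_\PP^2$. Since $r^2\le16d$ on $J$, Lemma~\ref{lem:smooth} shows that the mean of $E_T(|Z|)$, given $|Z|\in J$, is at most $C$. Average this over $T\in\mathcal S$ and apply Markov's inequality. We find one radius $r\in J$ such that, for at least half of the sets $T\in\mathcal S$, the function $U_T^r$ lies in
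\[
\mathcal E:=\{f:\|f\|_\PP\le R,\ \|\Delta_{\mathbb S}f\|_\PP\le Rd\},
\]
where $R\ge1$ is an absolute constant. By Lemma~\ref{lem:expand} these functions are $\eps$-separated. It remains to cover $\mathcal E$ by balls of radius $\eps/2$.

On spherical harmonics of degree $l$, the operator $-\Delta_{\mathbb S}$ has eigenvalue $l(l+d-2)\ge\max\{l^2,ld/2\}$. So every $f\in\mathcal E$ is within $\eta$ of its projection onto the harmonics of degree at most $k:=\min\{\sqrt{Rd/\eta},\,2R/\eta\}$. These span a space of dimension
\begin{equation}\label{eq:dim}
D(\eta)\le2\binom{\lfloor k\rfloor+d-1}{d-1}\le2\min\Big\{\Big(e+\frac{ek}{d-1}\Big)^{d-1},\ \Big(e+\frac{ed}k\Big)^{k}\Big\}.
\end{equation}
Both expressions in the minimum increase with $k$. By the volume bound in this space, the part of $\mathcal E$ in any ball of radius $4\eta$ is covered by $9^{D(\eta)}$ balls of radius $2\eta$. We iterate over the scales $\eta_j=2^j\eps/4$ and obtain
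\[
\log(|\mathcal S|/2)\le\log9\sum_{j\ge0:\ \eta_j\le R}D(\eta_j).
\]
The first bound in \eqref{eq:dim} gives $D(\eta)\le(C\max\{1,1/(d\eta)\})^{(d-1)/2}$. The terms with $\eta_j\le1/d$ are thus dominated by a geometric series with ratio at most $2^{-1/2}$. There are at most $C\log d$ other terms, each at most $C^{(d-1)/2}$. This proves \eqref{eq:up1}. The second bound in \eqref{eq:dim}, with $k\le8R/\eps$, shows that every term is at most $\exp(C\eps^{-1}\log(2+d\eps))$. There are at most $C\log(2/\eps)$ terms, and \eqref{eq:up2} follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up3}]
Squaring Lemma~\ref{lem:expand} and integrating over $r\in J$ against the law of $|Z|$ gives $\|h_T-h_S\|_\gamma\le C\|U_T-U_S\|_\gamma$. It therefore suffices to show, for every integer $k\ge2$, that $\{U_T:T\in\cT_0\}$ is covered in $L^2(\gamma)$ by $\exp(de^{Ck\log k})$ balls of radius $C/k$.

Take $F$ from Lemma~\ref{lem:soft} with $\delta=k^{-2}$, so that $\beta=Ck^6$, and put $V:=e^{2F}$. The function $F$ is $\sqrt2$-Lipschitz and has mean at most $6$, so $\int V^4d\gamma\le C$. Since $(U_T-V)^2\le2|u_T-F|\max\{U_T,V\}^2$, the Cauchy--Schwarz inequality gives $\|U_T-V\|_\gamma^2\le C\delta$. With Lemma~\ref{lem:smooth},
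\begin{equation}\label{eq:UV}
\|U_T-\Pi_kV\|_\gamma\le\|U_T-\Pi_kU_T\|_\gamma+\|U_T-V\|_\gamma\le C/k .
\end{equation}

Let $q_j(z):=e^{\beta(\ip{w_j}z+b_j-F(z))}$. These weights sum to one and satisfy
\[
\nabla V=2V\sum_iq_iw_i,\qquad\nabla q_j=\beta q_j\sum_iq_i(w_j-w_i).
\]
By induction on $l$,
\begin{equation}\label{eq:der}
\nabla^lV=V\sum_{j_1,\dots,j_l}q_{j_1}\cdots q_{j_l}\;y_1\otimes\cdots\otimes y_l,\qquad
y_m:=2w_{j_m}+\beta\sum_{i<m}(w_{j_i}-w_{j_m}).
\end{equation}
The vectors $y_m$ do not depend on $z$, and $|y_m|\le3k\beta$ for $m\le k$. With $H_l$ the Hermite tensors (see the Appendix), let
\[
\mathcal A:=\Big\{\frac1{\sqrt{l!}}\ip{x_1\otimes\cdots\otimes x_l}{H_l}:\ 0\le l\le k,\ x_1,\dots,x_l\in B_d\Big\}.
\]
This set lies in the unit ball of $L^2(\gamma)$ and contains the constants $0$ and $1$. Insert \eqref{eq:der} into the expansion \eqref{eq:expansion}. For each $l$, the coefficients $\int Vq_{j_1}\cdots q_{j_l}\,d\gamma$ are nonnegative and sum to $\int V d\gamma\le C$. Hence
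\[
\Pi_kV\in\Lambda\conv(\mathcal A),\qquad\Lambda:=C(k+1)(3k\beta)^k\le e^{Ck\log k}.
\]
By Maurey's lemma, $\Pi_kV$ is within $1/k$ of $\Lambda$ times an average of $M:=\lceil k^2\Lambda^2\rceil$ elements of $\mathcal A$. Moving each $x_i$ by at most $1/(k^2\Lambda)$ within $B_d$ moves an element of $\mathcal A$ by at most $1/(k\Lambda)$. So $\mathcal A$ has a $1/(k\Lambda)$-net of size at most $(k+1)(3k^2\Lambda)^{kd}$, and this net does not depend on $T$. By \eqref{eq:UV}, every $U_T$ is within $C/k$ of $\Lambda$ times an average of $M$ points of the net. The logarithm of the number of such averages is at most $CMkd\log(3k^2\Lambda)\le de^{Ck\log k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}: lower bounds}

The classical construction perturbs a ball on disjoint caps. In high dimension such caps cover too little of the sphere, so we use random caps and let them overlap.

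\begin{lemma}[A hypercube of convex sets]\label{lem:cube}
Let $d^{-1/2}\le a<1$, $p=p(a)$ and $\tau=(1-a^2)/(4ad)$. There are an integer $M\ge1/(48p)$ and sets $K_\omega\in\cC(1)$, $\omega\in\{0,1\}^M$, whose support functions $h_\omega$ satisfy:
\begin{enumerate}
\item[(i)] $\|h_\omega\|_\PP\le3a$;
\item[(ii)] $\|h_\omega-h_{\omega'}\|_\PP^2\ge\tau^2p\,\|\omega-\omega'\|_1/12$;
\item[(iii)] $\|h_\omega-h_{\omega'}\|_\PP^2\le p\,(1-a)^2$ if $\|\omega-\omega'\|_1=1$.
\end{enumerate}
These sets contain a $(\tau/48)$-separated family whose size has logarithm at least $(1-a^2)^{-(d-1)/2}/192$.
\end{lemma}

\begin{proof}
Let $N:=\lfloor1/(2p)\rfloor\ge1/(4p)$, and draw $v_1,\dots,v_N$ independently from $\PP$. The sets
\[
D_i:=\{x\in\Sd:\ip{v_i}x>a+\tau,\ \ip{v_j}x\le a\text{ for all }j\ne i\}
\]
are disjoint. By Lemma~\ref{lem:cap}, the mean of $\PP(D_i)$ is $p(a+\tau)(1-p)^{N-1}\ge p/6$. Fix points for which $\sum_i\PP(D_i)\ge Np/6$. As $\PP(D_i)\le p$, at least $N/12$ indices have $\PP(D_i)\ge p/12$. Label them $1,\dots,M$, and put
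\[
K_\omega:=\conv\big(aB_d\cup\{v_i:\omega_i=1\}\big).
\]
The function $h_\omega-a$ is $1$-Lipschitz on the sphere and vanishes off a set of measure $Np\le1/2$. Lemma~\ref{lem:poincare} gives $\|h_\omega-a\|_\PP^2\le2/d\le2a^2$, which proves (i). On $D_i$, the function $h_\omega$ equals $a$ if $\omega_i=0$ and exceeds $a+\tau$ if $\omega_i=1$. This proves (ii). Changing one coordinate of $\omega$ changes $h_\omega$ only on one cap, and by at most $1-a$. This proves (iii).

Finally, by the Varshamov--Gilbert bound there are at least $e^{M/8}$ vectors $\omega$ at pairwise Hamming distance more than $M/4$. By (ii) the corresponding sets are $(\tau/48)$-separated. By Lemma~\ref{lem:cap}, $M/8\ge1/(384p)\ge(1-a^2)^{-(d-1)/2}/192$.
\end{proof}

\begin{proof}[Proof of the lower bound in (a)]
For $\eps\le1/(768d)$, choose $a$ with $1-a^2=384\,d\eps$. Then $a^2\ge1/2\ge1/d$ and $\tau/48\ge2\eps$. Lemma~\ref{lem:cube} gives $\log\cN(\eps,\cF)\ge(384\,d\eps)^{-(d-1)/2}/192$ for both classes. Since $(d-1)/2\ge1/2$, the factor $1/192$ can be absorbed into $c$.
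\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
We show that for every real $k\in[1,d]$,
\begin{equation}\label{eq:lowk}
\log\cN(c/k,\cK)\ge c\,d\,e^k .
\end{equation}
First apply Lemma~\ref{lem:cube} with $1-a^2=e^{-8k/d}$, which is allowed because $1-e^{-8/d}\ge1/d$. The sets $K_\omega/(3a)$ lie in $\cK$, and
\[
\frac\tau a=\frac1{4d(e^{8k/d}-1)}\gtrsim\frac1k,\qquad(1-a^2)^{-(d-1)/2}\ge e^{2k}.
\]
So $\log\cN(c/k,\cK)\ge e^{2k}/192$. This proves \eqref{eq:lowk} if $k\ge\log d$, and also if $d$ is bounded by an absolute constant.

Now let $k<\log d$ and let $d$ be large. We work in $\cT$. Put $t:=3\sqrt k$, and let $\cV$ be a maximal set of unit vectors with $|\ip vw|\le t^{-2}$ for all distinct $v,w\in\cV$. By maximality $2p(t^{-2})|\cV|\ge1$, so Lemma~\ref{lem:cap} gives $\log|\cV|\ge d/(4t^4)$. Let $\bar\Phi$ be the standard normal tail and put $N:=\lfloor1/(4\bar\Phi(t-2/t))\rfloor$. For $t\ge3$, the usual tail estimates give
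\[
\bar\Phi(t+1/t)-\bar\Phi(2t)\asymp t^{-1}e^{-t^2/2}\asymp1/N .
\]
In particular $N\gtrsim e^{4k}$ and $\log(2N)\lesssim k$. For $A\subseteq\cV$ of size $N$, let $h_A$ be the support function of $\conv A$. The maximal inequality for Gaussian variables gives $\|h_A\|_\gamma\lesssim\sqrt{\log(2N)}\lesssim t$.

Let $A,A'$ be two such sets with $|A\setminus A'|\ge N/2$. For $v\in A\setminus A'$, consider the event
\[
E_v:=\big\{t+1/t\le\ip vZ\le2t,\ \ \ip wZ\le t\text{ for all }w\in(A\cup A')\setminus\{v\}\big\}.
\]
Given a value of $\ip vZ$ in this range, each $\ip wZ$ is normal with mean at most $2/t$ and variance at most one. By a union bound, the second condition then fails with probability at most $2N\bar\Phi(t-2/t)\le1/2$. So $E_v$ has probability $\gtrsim1/N$. These events are disjoint, and on each of them $h_A(Z)-h_{A'}(Z)\ge1/t$. Hence $\|h_A-h_{A'}\|_\gamma\gtrsim1/t$. After division by $Ct$, the two sets lie in $\cT$ and are at distance $\gtrsim1/k$.

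There are at least $(|\cV|/N)^N$ sets $A$. For each of them, at most $2^N|\cV|^{N/2}$ sets $A'$ have $|A\setminus A'|<N/2$. A greedy choice therefore yields a $(c/k)$-separated family whose size has logarithm at least
\[
N\Big(\frac12\log|\cV|-\log(2N)\Big)\ge\frac N4\log|\cV|\gtrsim\frac{d\,e^{4k}}{k^2}\gtrsim d\,e^k .
\]
The first inequality holds for large $d$ because $\log|\cV|\gtrsim d/\log^2d$ and $\log(2N)\lesssim\log d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Support functions in $\cK$ can be as large as $\sqrt{2d}$, so the usual oracle inequality for bounded classes would lose a factor of $d$. The following version does not.

\begin{lemma}\label{lem:net}
Let $\tilde K$ minimize the sum of squares over an $\eps$-net $\{K_1,\dots,K_N\}\subseteq\cK$ of $\cK$. For every $K^*\in\cK$,
\[
\E\|h_{\tilde K}-h_{K^*}\|_{\PP_n}^2+\E\|h_{\tilde K}-h_{K^*}\|_\PP^2\lesssim\eps^2+\frac{\log N}n .
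\]
\end{lemma}

\begin{proof}
Write $g_j:=h_{K_j}-h_{K^*}$, $\tilde g:=h_{\tilde K}-h_{K^*}$ and $\ip\xi g_n:=n^{-1}\sum_i\xi_ig(X_i)$. We may assume $\|g_1\|_\PP\le\eps$. We use twice that $\E\max_{j\le N}W_j\le\lambda^{-1}\log N$ whenever $\E e^{\lambda W_j}\le1$ for all $j$.

By the definition of $\tilde K$, we have $\|\tilde g\|_{\PP_n}^2-2\ip\xi{\tilde g}_n\le\|g_1\|_{\PP_n}^2-2\ip\xi{g_1}_n$. The variables $W_j=2\ip\xi{g_j}_n-\frac12\|g_j\|_{\PP_n}^2$ satisfy $\E e^{nW_j/4}=1$. Hence
\[
\tfrac12\,\E\|\tilde g\|_{\PP_n}^2\le\eps^2+\frac{4\log N}n .
\]
Next let $\phi_j:=\min\{g_j^2,1\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variables $W_j'=\frac12\int\phi_j\,d\PP-\int\phi_j\,d\PP_n$ satisfy $\E e^{nW_j'}\le1$. Hence
\[
\E\int\min\{\tilde g^2,1\}\,d\PP\le2\,\E\|\tilde g\|_{\PP_n}^2+\frac{2\log N}n .
\]
It remains to check that $\|g_j\|_\PP^2\lesssim\int\phi_j\,d\PP$. Put $q:=\PP(|g_j|>1)\le\int\phi_j\,d\PP$. If $q>1/2$, the claim follows from $\|g_j\|_\PP\le2$. If $q\le1/2$, apply Lemma~\ref{lem:poincare} to $\psi:=(|g_j|-1)_+$, which is $2\sqrt{2d}$-Lipschitz. We get $\|\psi\|_\PP^2\le32q$, and $g_j^2\le2\phi_j+2\psi^2$ finishes the proof.
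\end{proof}

\begin{proof}[Proof of the upper bounds]
We first prove the bound in (b), for all $n$. Put $\ell:=\log(2+\min\{L,d/L\})$ and $\eps:=A\ell/L$, where $A\ge2$ is a large absolute constant. If $n<d$ or $\eps>1$, then $\ell/L\gtrsim1$, and the net consisting of the single set $\{0\}$ suffices. Otherwise $\min\{1/\eps,d\eps\}\le A\ell\min\{L,d/L\}$, so
\[
\frac C\eps\log\big(2+\min\{1/\eps,d\eps\}\big)\le\frac{CL}{A\ell}\,(\log A+2\ell)\le\frac L2
\]
for $A$ large enough. By \eqref{eq:up2}, \eqref{eq:up3} and $e^L\le11n/d$, we have $n^{-1}\log\cN(\eps,\cK)\le11e^{-L/2}\lesssim L^{-2}$. Lemma~\ref{lem:net} gives risk $\lesssim\ell^2/L^2$.

For (a), let $C_1\ge1$ be the constant in \eqref{eq:up1} and put $C_2:=(2C_1)^2$. If $2^d\le n\le C_2^d$, then $L\asymp d$ and $n^{-4/(d+3)}\asymp1$, so the bound just proved is the desired one. If $n\ge C_2^d$, take $\eps:=2C_1d^{-1}n^{-2/(d+3)}\le1/d$. By \eqref{eq:up1},
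\[
\frac{\log\cN(\eps,\cK)}n\le2^{-(d-1)/2}\,n^{-4/(d+3)}\lesssim d^{-2}n^{-4/(d+3)},
\]
and Lemma~\ref{lem:net} applies again.
\end{proof}

\begin{proof}[Proof of the lower bounds]
The Kullback--Leibler divergence between the laws of the sample under $K$ and $K'$ is $\frac n2\|h_K-h_{K'}\|_\PP^2$. Apply Lemma~\ref{lem:cube} with $1-a^2=\frac12n^{-2/(d+3)}$. By (iii) and Lemma~\ref{lem:cap}, the divergence between neighbors in the hypercube is at most $\frac n4(1-a^2)^{(d+3)/2}\le1$. Assouad's lemma and (ii) give, for every $n\ge1$,
\begin{equation}\label{eq:assouad}
\cR_n(\cK)\ge\cR_n(\cC(1))\gtrsim Mp\,\tau^2\gtrsim d^{-2}n^{-4/(d+3)} .
\end{equation}
This proves (a).

For (b), let $k:=AL$, where the absolute constant $A\ge1$ is so large that $cde^k\ge6n$, with $c$ as in \eqref{eq:lowk}. If $k>d$, then \eqref{eq:assouad} and $n\le2^d$ give $\cR_n(\cK)\gtrsim d^{-2}\gtrsim L^{-2}$. If $k\le d$, then \eqref{eq:lowk} provides a $(c/k)$-separated family in $\cK$ of size at least $e^{6n}$. All divergences within $\cK$ are at most $2n$. Fano's inequality gives $\cR_n(\cK)\gtrsim k^{-2}\asymp L^{-2}$.
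\end{proof}

\subsection{Proof of Theorem~\ref{thm:lse}}

A vector $y\in\R^n$ equals $(h_K(X_i))_{i\le n}$ for some $K\in\cC$ exactly when there are $v_1,\dots,v_n\in\R^d$ with $\ip{v_j}{X_i}\le y_i=\ip{v_i}{X_i}$ for all $i,j$. These vectors form a polyhedral cone, and the vector of fitted values is the projection of $(Y_i)$ onto it. The residuals therefore have a nonpositive inner product with every element of the cone. So, for every support function $h$ with $0\le h\le1$ on the sphere, even one that depends on the data,
\begin{equation}\label{eq:kkt}
\frac1n\sum_{i=1}^n\xi_ih(X_i)\le\frac1n\sum_{i=1}^n(h_{\hat K_n}-h_{K^*})(X_i)\,h(X_i)\le\|h_{\hat K_n}-h_{K^*}\|_{\PP_n}.
\end{equation}
Choose $a\in[0,1)$ with $1-a^2=n^{-2/(d-1)}$, and let $h$ be the support function of $\conv(aB_d\cup\{X_j:\xi_j>0\})$. Let $m_i$ be the maximum of $a$ and of the numbers $\ip{X_j}{X_i}$ with $j\ne i$ and $\xi_j>0$. Then $m_i$ is independent of $\xi_i$. Moreover $h(X_i)=1$ if $\xi_i>0$, and $h(X_i)=m_i$ otherwise. By Lemma~\ref{lem:cap}, the probability that $m_i>a$ is at most $np(a)\le1/2$. Therefore
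\[
\E\,\xi_ih(X_i)=\frac{\E(1-m_i)}{\sqrt{2\pi}}\ge\frac{1-a}{2\sqrt{2\pi}}\ge\frac{n^{-2/(d-1)}}{4\sqrt{2\pi}} .
\]
Take expectations in \eqref{eq:kkt}, square, and apply Jensen's inequality. \qed

\appendix
\section{Auxiliary lemmas and standard facts}

\begin{lemma}[Spherical caps]\label{lem:cap}
For $0\le a<1$, we have $p(a)\le\frac12(1-a^2)^{(d-1)/2}$. If moreover $a\ge d^{-1/2}$ and $\tau=(1-a^2)/(4ad)$, then $p(a+\tau)\ge p(a)/3$.
\end{lemma}

\begin{proof}
We have $p(a)=\kappa_d\int_0^{\arccos a}\sin^{d-2}\varphi\,d\varphi$ for a normalizing constant $\kappa_d$. The substitution $\sin\varphi=s\sqrt{1-a^2}$ gives
\[
p(a)=(1-a^2)^{(d-1)/2}\,Q(a),\qquad Q(a):=\kappa_d\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2+a^2s^2}} .
\]
The function $Q$ is decreasing and $Q(0)=p(0)=1/2$, which proves the first claim. For the second, $aQ(a)$ is increasing. Also $\tau\le a/4$, so $1-(a+\tau)^2\ge(1-a^2)(1-1/d)$. Hence
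\[
\frac{p(a+\tau)}{p(a)}\ge\frac a{a+\tau}\Big(1-\frac1d\Big)^{(d-1)/2}\ge\frac45\,e^{-1/2}\ge\frac13 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poincare}
If $\psi:\Sd\to\R$ is $\kappa$-Lipschitz and $q:=\PP(\psi\ne0)\le1/2$, then $\|\psi\|_\PP^2\le4\kappa^2q/d$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $(\int\psi\,d\PP)^2\le q\|\psi\|_\PP^2$, so $\|\psi\|_\PP^2\le2\Var_\PP\psi$. The gradient of $\psi$ vanishes almost everywhere on $\{\psi=0\}$. The Poincar\'e inequality on the sphere therefore gives $\Var_\PP\psi\le\kappa^2q/(d-1)\le2\kappa^2q/d$.
\end{proof}

\paragraph{Gaussian inequalities and sampling}
See \citet{Ver18}, and \citet{BL76} for the third item.
\begin{itemize}
\item \emph{Concentration.} If $f$ is $\kappa$-Lipschitz, then $\E e^{\lambda f(Z)}\le\exp(\lambda\E f(Z)+\lambda^2\kappa^2/2)$.
\item \emph{Sudakov.} A compact $T\subset\R^d$ has a Euclidean $\delta$-net $W\subseteq T$ with $\log|W|\le C(\E h_T(Z)/\delta)^2$.
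\item \emph{Brascamp--Lieb.} If a probability measure $\mu$ has a log-concave density with respect to $\gamma$, then $\Var_\mu\ip y\cdot\le|y|^2$ for all $y\in\R^d$.
\item \emph{Maurey.} If $\mathcal A$ lies in the unit ball of a Hilbert space, then every point of $\conv\mathcal A$ is within $M^{-1/2}$ of an average of $M$ elements of $\mathcal A$, repetitions allowed.
\end{itemize}

\paragraph{Hermite expansions}
See \citet{NP12}. Let $H_l(z):=(-1)^le^{|z|^2/2}\nabla^le^{-|z|^2/2}$. For every tensor $A$ of order $l$, we have $\|\ip A{H_l}\|_\gamma\le\sqrt{l!}\,\|A\|_F$. If $f$ and its derivatives up to order $k$ lie in $L^2(\gamma)$, then
\begin{equation}\label{eq:expansion}
\Pi_kf=\sum_{l=0}^k\frac1{l!}\ip{\E\nabla^lf(Z)}{H_l}.
\end{equation}
If $f$ has two weak derivatives in $L^2(\gamma)$ and $f_l$ is its component of degree $l$, then
\begin{equation}\label{eq:hermite}
\sum_ll(l-1)\|f_l\|_\gamma^2=\int\|\nabla^2f\|_F^2\,d\gamma,\qquad
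\|\Delta f-\ip z{\nabla f}\|_\gamma^2=\int\big(\|\nabla^2f\|_F^2+|\nabla f|^2\big)\,d\gamma .
\end{equation}

\paragraph{Minimax lower bounds}
See \citet[Chapter 2]{Tsy09}. Divergences refer to the law of the whole sample.
\begin{itemize}
\item \emph{Varshamov--Gilbert.} The cube $\{0,1\}^M$ contains at least $e^{M/8}$ points at pairwise Hamming distance more than $M/4$. This follows from a greedy choice and Hoeffding's inequality.
\item \emph{Assouad.} Suppose that $\cF$ contains sets indexed by $\omega\in\{0,1\}^M$, with squared distances at least $\alpha\|\omega-\omega'\|_1$ and with Kullback--Leibler divergence at most one between neighbors. Then $\cR_n(\cF)\gtrsim\alpha M$.
\item \emph{Fano.} Suppose that $\cF$ contains an $\eps$-separated family of size $N\ge2$, with pairwise divergences at most $D$. Then $\cR_n(\cF)\ge\frac{\eps^2}4\big(1-\frac{D+\log2}{\log N}\big)$.
\end{itemize}

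\end{document}
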